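# Neural Network Training Loss Has a Limit: Invariant Measures of SGD from Arbitrary Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Li, Sra and Jadbabaie (2022) proved that the time-averaged change of the training loss vanishes at rate $n^{-1/2}$ when a deep network is trained by constant-step SGD with weight decay from a small initialization. They left open whether the averaged loss, or the last iterate, has a limit. We remove the initialization condition for the common activation functions. Bounded activations need no further restriction on the step size, and unbounded ones need an explicit threshold. In this range we prove that both limits exist for ReLU networks of depth at least three under ordinary minibatch sampling, and that the rate improves to $1/n$. The same holds for tanh networks on non-separable data at small step sizes. In the bias-free model of Zhang et al., the limit is the zero network. A ReLU network that starts at a lower regularized loss takes $\exp(\Theta(m/\eta))$ steps to collapse, where $m$ is the batch size and $\eta$ the step size. With biases and balanced classes, the weights do not converge, but their law converges to an invariant measure that is not supported on stationary points.

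## 1 Introduction

The training loss of a neural network often levels off while the gradient stays large. Zhang et al. (2022) documented this in large experiments and proposed to describe training through invariant measures. Their main result (Theorem 4.3 there) concerns a deep network trained with cross-entropy and weight decay. If every weight matrix starts in a small ball, then the one-step change of the loss, averaged over $n$ steps, is $O(\log(1/\delta)/\sqrt n)$ with probability $1-\delta$.

This result has two gaps. First, as we show in Section 2, no network in that ball has a smaller regularized loss than the zero network, so the theorem covers no run that learns. Second, a vanishing average change does not imply that the average loss converges. Its authors pose the existence of this limit and the behavior of the last iterate as open problems. We therefore ask: *from an arbitrary initialization, does SGD on a deep network have a limiting distribution, and what is it?*

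Our contributions are the following.

- We prove vanishing change from every initialization, for activations that include ReLU, leaky ReLU, GELU, SiLU and tanh (Theorem 4.1).
- For ReLU networks, we prove convergence of the last iterate, uniqueness of the invariant measure, and a $1/n$ rate for the averaged loss itself. The geometry of the inputs is arbitrary, and the only randomness is the choice of minibatches (Theorem 4.3). Theorem 4.4 treats tanh.
- For ReLU networks with biases, we prove that the averaged loss converges while the weights do not converge and the gradient does not vanish (Theorem 4.5).
- We determine the order of the logarithm of the time needed to reach the limiting regime (Theorem 5.1).

The limits we find are trivial predictors. They are reached through rare runs of minibatches, so the constant in the $1/n$ rate is very large. Useful networks belong to a long transient, which Theorems 4.1 and 5.1 describe.

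### 1.1 Related work

Chandramoorthy et al. (2022) base a generalization theory on the assumption that time averages of the loss converge. Ergodic theorems for constant-step SGD are known under strong convexity (Dieuleveut et al., 2020), under nondegeneracy conditions on the noise or the transition kernel (Yu et al., 2021; Bianchi et al., 2022), and for separable objectives (Shirokoff & Zaleski, 2024). Azizian et al. (2024) describe the invariant measures for smooth objectives with sufficiently rich noise. These results do not cover a ReLU network driven by finitely many minibatches.

The closest work in method is Wang & Jacot (2023). For deep *linear* networks in matrix completion, they show that rare runs of samples drive SGD into an absorbing set of approximate rank at most one. They suggest runs from a few classes for classification, and leave nonlinear networks open. We take from them the scheme of combining an absorbing set with a rare run. Our main new step is a rule that silences any chosen ReLU unit of the last hidden layer, for all inputs and at every step size considered here.

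Several other ingredients have precedents. Weight decay makes the origin a local minimum of deep models (Ziyin et al., 2022), and misclassified examples shrink ReLU weights (Cornacchia et al., 2021). Chen et al. (2023) study invariant subspaces of vanishing or duplicated units and their local attraction in a diffusion model. Portilheiro et al. (2026) find an entropic bias toward the zero function under Langevin dynamics. Our boundedness proof combines the layerwise Euler identity (Du et al., 2018), the near-homogeneity condition of Cai et al. (2024), and a dissipativity estimate of the kind used for smooth losses by Wang & Johansson (2022).

## 2 A motivating example: small initialization

We use the model of Zhang et al. The dataset is $S=\{(x^i,y^i)\}_{i=1}^N$, with $\|x^i\|\le1$, $y^i\in[d]$ and $d\ge2$. Unmarked norms are Euclidean or Frobenius. The network has depth $L\ge3$ and weights $\theta=(W_0,\dots,W_{L-1})$:

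$$x_0=x,\qquad z_{l+1}=W_lx_l,\qquad x_l=\sigma_l(z_l)\in\mathbb R^{d_l}\ \ (1\le l<L),\qquad f(x,\theta)=z_L .$$

The loss is $\ell(f,y)=\log\sum_k e^{f_k}-f_y$, and $L_S$ is its average over $S$. For a weight decay $\gamma>0$, put $L_S^\gamma=L_S+\frac\gamma2\|\theta\|^2$. Note that $L_S(0)=\log d$.

**Assumption 2.1** (in force throughout). Each $\sigma_l$ acts coordinatewise, is $c$-Lipschitz with $c\ge1$, and satisfies $\sigma_l(0)=0$. The symbol $\sigma_l'$ denotes a fixed Borel selection of its Clarke subdifferential.

Let $s$ be the softmax function. On one example, backpropagation computes

$$u_L=s(f)-e_y,\qquad u_l=\sigma_l'(z_l)\odot W_l^\top u_{l+1},\qquad G_l=u_{l+1}x_l^\top .\tag{1}$$

We write $G^{\mathcal B}$ for the average of $G=(G_0,\dots,G_{L-1})$ over a batch $\mathcal B$, and $\nabla L_S$ for its average over $S$. Given i.i.d. batches $\mathcal B_t$, SGD is

$$\theta_{t+1}=F_{\mathcal B_t}(\theta_t),\qquad F_{\mathcal B}(\theta)=\beta\theta-\eta G^{\mathcal B}(\theta),\qquad \beta=1-\eta\gamma .$$

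As in Zhang et al., we always assume $0<\eta\le1/\gamma$. The quantities of interest are

$$\mu_n=\frac1n\sum_{t<n}\delta_{\theta_t},\qquad \Delta_n=\mathbb E_{\theta\sim\mu_n}\mathbb E_{\mathcal B}\big[L_S(\theta)-L_S(F_{\mathcal B}(\theta))\big].$$

Define

$$|\theta|_{\rm op}=\max_l\|W_l\|_{\rm op},\qquad w_*=\Big(\frac{\gamma}{\sqrt2\,c^{L-1}}\Big)^{1/(L-2)},\qquad C_*=\{|\theta|_{\rm op}\le w_*\}.$$

The theorem of Zhang et al. requires $|\theta_0|_{\rm op}\le(\gamma/(\sqrt2c^L))^{1/(L-2)}$, which implies $\theta_0\in C_*$. Training from this set is easy to describe.

**Lemma 2.2.** *There is $\varepsilon_*\in(0,1)$ such that, for every $\theta\in C_*$ and every batch,*

$$|F_{\mathcal B}(\theta)|_{\rm op}\le(1-\eta\gamma\varepsilon_*)\,|\theta|_{\rm op}\qquad\text{and}\qquad L_S^\gamma(\theta)\ge\log d .$$

Thus every run covered by that theorem decays geometrically to zero. We write $\tau=\inf\{t:\theta_t\in C_*\}$.

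## 3 An investigation of the hypotheses

Lemma 2.2 suggests three simple extensions. All three are false, and the counterexamples explain the hypotheses of Section 4.

**The initialization condition cannot simply be deleted.** Take identity activations, hidden widths one, $d=2$, and full batches on $S=\{(1,1),(1,2)\}$. Let $W_{L-1}=r(1,-1)^\top/\sqrt2$, and let all other weights equal $r$. An update preserves this form and multiplies $r$ by

$$\beta-\tfrac{\eta}{\sqrt2}\,|r|^{L-2}\tanh\big(|r|^L/\sqrt2\big).$$

If $|r|\ge1$ and $\eta|r|^{L-2}\ge7$, this factor is below $-2$. The loss then grows at least exponentially, and $\Delta_n=(L_S(\theta_0)-L_S(\theta_n))/n\to-\infty$. For unbounded activations, the step size must in general depend on the initialization.

**The origin does not attract for all data.** Take tanh activations, $d=2$ and $S=\{(1,1),(-1,2)\}$. The two examples have the same loss function, so SGD is gradient descent. If $L_S^\gamma(\theta_0)<\log2$ and $\eta$ is small, the descent lemma keeps the iterates outside $C_*$.

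**The origin need not attract at depth two.** On the same data, take batch size one and a single ReLU unit, with $W_0=r>0$ and $W_1=r(1,-1)^\top/\sqrt2$. The two examples multiply $r$ by $\beta+\sqrt2\eta/(1+e^{\sqrt2r^2})$ and by $\beta$, respectively. If $\beta(\beta+\eta/\sqrt2)>1$, the law of large numbers rules out $r_t\to0$.

## 4 Convergence beyond small initialization

### 4.1 Vanishing change from any initialization

**Theorem 4.1.** *Suppose that one of the following holds.*

- *(a) $\theta_0\in C_*$.*
- *(b) The hidden activations are bounded, and $\theta_0$ is arbitrary.*
- *(c) $|z\sigma_l'(z)-\sigma_l(z)|\le\kappa$ for all $z$ and $l$, $\theta_0$ is arbitrary, and $\eta\le\eta_0$, where $\eta_0>0$ is given in (4).*

*Then there is a compact set $K\ni\theta_0$, independent of $\eta$ and of the batch distribution, with $F_{\mathcal B}(K)\subset K$ for every batch. Let $M=\max_KL_S$. For each $n$, with probability at least $1-\delta$,*

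$$|\Delta_n|\le\frac Mn+M\sqrt{\frac{\log(2/\delta)}{2n}} .$$

*In case (a), $\Delta_n=O(1/n)$ for every sequence of batches.*

Case (a) contains the theorem of Zhang et al. Case (c) covers ReLU, leaky ReLU, ELU, GELU and SiLU. For ReLU and leaky ReLU, the threshold is

$$\eta_0=\frac{\gamma}{4R^{2L-4}},\qquad R^2=\max\Big\{\max_l\|W_l\|^2,\ \frac{4\log d}\gamma\Big\},$$

where the $W_l$ are the initial weights. The proof bounds the layers from the output downward. The outward drift of each layer is controlled by the layers above it.

### 4.2 Existence of the limit

**Assumption 4.2.** There is $p>0$ such that, for each class $k\in[d]$, a batch contains only examples of class $k$ with probability at least $p$.

By *uniform sampling* we mean that a batch consists of $m$ independent uniform draws from $S$. If every class occurs in $S$, uniform sampling satisfies Assumption 4.2 with $p=N^{-m}$. Uniformly random $m$-subsets also satisfy the assumption if each class has at least $m$ examples.

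Call an activation a *rectifier* if it is nonnegative and nondecreasing. ReLU and ReLU6 are examples.

**Theorem 4.3.** *Suppose that Assumption 4.2 holds and that $\sigma_{L-2}$ and $\sigma_{L-1}$ are rectifiers. For every $\theta_0$ and every $\eta\le1/\gamma$, almost surely the iterates are unbounded or converge to $0$.*

*In each case of Theorem 4.1 there is moreover a constant $C$, independent of $t$, $n$ and $\delta$, such that:*

1. *$\theta_t\to0$ almost surely, and $\mathbb E\|\theta_t\|\le Ce^{-t/C}$.*
2. *$\delta_0$ is the only invariant probability measure on $K$.*
3. *With probability at least $1-\delta$, simultaneously for all $n\ge1$,*
$$|\Delta_n|+|\mu_n(L_S)-\log d|\le\frac{C\log(2/\delta)}n .$$

The proof looks at one unit of the last hidden layer, with outgoing weights $a\in\mathbb R^d$. If a batch contains only a class $y$ that minimizes $a_y$, then $\langle a,s(f)-e_y\rangle\ge0$, whatever the network predicts. The unit's inputs are nonnegative, so the gradient step can only lower its incoming weights. A run of such batches makes the unit as small as we like. We treat the units in turn, shrinking each one so far that it cannot recover while the others are treated.

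Tanh units take both signs and need a different argument. Call $S$ *splittable* if there are vectors $w$ and $a$ with $\sum_ka_k=0$ and $a_{y^i}\langle w,x^i\rangle>0$ for all $i$. When every class occurs, this means that a hyperplane through the origin strictly separates some of the classes from all the others. The second example of Section 3 is splittable.

**Theorem 4.4** (tanh networks). *Suppose that all hidden activations are tanh, sampling is uniform, and $S$ is not splittable. There is $\eta_1>0$ such that conclusions 1–3 of Theorem 4.3 hold for every $\eta\le\eta_1$ and every $\theta_0$.*

### 4.3 Networks with biases

Now let $z_{l+1}=W_lx_l+b_l$ in every layer, with weight decay on all parameters. Write $\theta=(\omega,b)$, where $b=b_{L-1}$ is the output bias and $\omega$ collects the remaining parameters.

**Theorem 4.5** (with biases). *Suppose that all hidden activations are ReLU, sampling is uniform, and the $d$ classes are equally frequent in $S$. For every $\theta_0$ and all sufficiently small $\eta$, the following hold.*

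1. *The law of $\theta_t$, and almost surely $\mu_n$, converge weakly to an invariant measure $\delta_0\otimes\nu$ that does not depend on $\theta_0$.*
2. *Almost surely $\mu_n(L_S)$ converges, but $\theta_t$ does not.*
3. *Almost surely $\mu_n(\|\nabla L_S\|)$ and $\mu_n(\|\nabla L_S^\gamma\|)$ converge to positive constants.*

For these networks, the behavior proposed by Zhang et al. therefore does occur: the distribution converges and the gradient does not vanish. In the limit, however, only the output bias moves.

## 5 Implications and open questions

### 5.1 The plateau before the limit

We return to bias-free networks. The next theorem explains why Theorem 4.3 is compatible with successful training.

**Theorem 5.1.** *Suppose that all hidden activations are ReLU, sampling is uniform, every class occurs, and $L_S^\gamma(\theta_0)<\log d$. There are constants $c_1,C_1,\eta_2>0$ such that, for all $\eta\le\eta_2$ and all $m\ge1$, the following hold with probability at least $1-e^{-c_1m/\eta}$:*

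$$e^{c_1m/\eta}<\tau\le e^{C_1m/\eta},$$

*and, for every $n$ with $C_1/\eta\le n\le e^{c_1m/\eta}$,*

$$\mu_n(L_S)\le\log d-c_1,\qquad \mu_n(\|\nabla L_S\|)\ge c_1 .$$

Theorem 4.1 applies throughout this window. So for exponentially many steps the network has a nontrivial loss, the average change of that loss decays like $n^{-1/2}$, and the average gradient norm stays bounded below. The gradient here is that of $L_S$, which is the one Zhang et al. measure. It stays large because it must balance the weight decay. The theorem makes no claim about $\nabla L_S^\gamma$.

### 5.2 Discussion

For the networks of Section 4.2, the invariant measure carries no information about the data. The approximately invariant measures $\mu_n$ of Theorem 5.1 do, which suggests studying quasi-stationary distributions.

Several questions remain. We do not know whether the unbounded alternative of Theorem 4.3 can have positive probability for ReLU networks when $\eta>\eta_0$. For GELU and SiLU we prove vanishing change, but not the existence of a limit outside $C_*$. We do not treat batch normalization or momentum. Finally, the limit theorems rely on independent batches, and they do not apply to training that reshuffles the data once per epoch.

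## Appendix A. Proof of Lemma 2.2 and convergence of function values

Throughout the appendices, a hat denotes a value after one update. From (1),

$$\|u_L\|\le\sqrt2\,(1-s_y(f)),\qquad \|G_l\|\le\|u_L\|\,c^{L-1}\prod_{k\ne l}\|W_k\|_{\rm op}.\tag{2}$$

*Proof of Lemma 2.2.* Let $\varepsilon_*$ be the minimum of $s_{y^i}(f(x^i,\theta))$ over $i$ and $\theta\in C_*$. It lies in $(0,1)$ by compactness. On $C_*$, (2) gives $\|G_l\|\le(1-\varepsilon_*)\gamma|\theta|_{\rm op}$. The first claim follows from the triangle inequality.

For the second claim, convexity and $\|\nabla_f\ell(0,y)\|\le1$ give $\ell(f,y)\ge\log d-\|f\|$. On $C_*$ we have

$$\|f\|\le c^{L-1}w_*^{L-2}\|W_0\|\|W_1\|\le\tfrac\gamma2\|\theta\|^2 .\qquad\square$$

**Lemma A.1.** *Let $K\ni0$ be compact and mapped into itself by every $F_{\mathcal B}$. Suppose that, for some $T$ and $\pi>0$, we have $\mathbb P(\tau\le T)\ge\pi$ from every initial point in $K$. Then conclusions 1–3 of Theorem 4.3 hold from every point of $K$.*

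*Proof.* The Markov property gives $\mathbb P(\tau>kT)\le(1-\pi)^k$. By Lemma 2.2, both $\|\theta_t\|$ and $\sup_{\mathcal B}\|F_{\mathcal B}(\theta_t)\|$ are at most

$$C'(1-\eta\gamma\varepsilon_*)^{\max(t-\tau,0)} .$$

This gives almost sure convergence, and splitting on $\{\tau\le t/2\}$ gives the bound on $\mathbb E\|\theta_t\|$. Conclusion 2 follows because conclusion 1 holds from every point of $K$.

Since $L_S$ is Lipschitz on bounded sets and $L_S(0)=\log d$, summing over $t$ gives

$$n|\Delta_n|+n|\mu_n(L_S)-\log d|\le C''(1+\tau)\quad\text{for all }n.\tag{3}$$

The tail bound on $\tau$ now gives conclusion 3. $\square$

## Appendix B. Proof of Theorem 4.1

In case (a), take $K=C_*$. The argument for (3), with $\tau=0$, gives the $O(1/n)$ bound.

In the other two cases we take a box $K=\{\|W_l\|\le R_l\text{ for all }l\}$. Let $R_{\rm in}$ be the largest norm of an initial weight matrix. We choose the radii in the order $l=L-1,\dots,0$, together with the numbers

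$$U_L=\sqrt2,\qquad U_l=cR_lU_{l+1}.$$

By (1), $\|u_l\|\le U_l$ whenever $\|W_k\|\le R_k$ for all $k\ge l$.

**Case (b).** Let $X$ bound $\|x_l\|$ for all $0\le l<L$ and all weights. Put $R_l=\max\{R_{\rm in},\,2XU_{l+1}/\gamma\}$. If $\|W_k\|\le R_k$ for all $k>l$, then $\|G_l\|\le\gamma R_l/2$, and so

$$\|\hat W_l\|-R_l/2\le\beta\big(\|W_l\|-R_l/2\big).$$

Hence $K$ is invariant. Let $K_0$ be the box obtained by setting $R_{\rm in}=0$. Applying the same inequality one layer at a time, from the top, shows that orbits starting in any bounded set enter $K_0$ within a bounded number of steps.

**Case (c).** For one example, put $E_l=\langle u_l,z_l\rangle$, so that $\langle W_l,G_l\rangle=E_{l+1}$. By convexity,

$$E_L=\langle\nabla_f\ell(f,y),f\rangle\ge\ell(f,y)-\ell(0,y)\ge-\log d .$$

For $1\le l<L$, (1) gives

$$E_l=E_{l+1}+\big\langle W_l^\top u_{l+1},\ z_l\odot\sigma_l'(z_l)-\sigma_l(z_l)\big\rangle .$$

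Define

$$D_L=\log d,\qquad R_l^2=\max\{R_{\rm in}^2,\ 4D_{l+1}/\gamma\},\qquad D_l=D_{l+1}+\kappa\sqrt{d_l}\,R_lU_{l+1}.$$

On $K$ we then have $E_l\ge-D_l$ and $\|G_l\|\le\Gamma_l:=\sqrt2c^{L-1}\prod_{k\ne l}R_k$. Both bounds pass to batch averages. Set

$$\eta_0=\min_l\frac{\gamma R_l^2}{2\Gamma_l^2}.\tag{4}$$

For $\eta\le\eta_0$ and $\theta\in K$, using $0\le\beta\le1$,

$$\|\hat W_l\|^2\le\beta R_l^2+2\eta D_{l+1}+\eta^2\Gamma_l^2\le\Big(\beta+\frac{\eta\gamma}2+\frac{\eta\gamma}2\Big)R_l^2=R_l^2 .$$

**The bound on $\Delta_n$.** We telescope as in Zhang et al.:

$$n\Delta_n=L_S(\theta_0)-L_S(\theta_n)+\sum_{t<n}\Big(L_S(\theta_{t+1})-\mathbb E\big[L_S(\theta_{t+1})\mid\theta_t\big]\Big).$$

The first difference is at most $M$ in absolute value. The sum is a martingale whose increments lie, conditionally on the past, in intervals of length $M$. The Azuma–Hoeffding inequality finishes the proof. $\square$

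## Appendix C. Proof of Theorem 4.3

**Lemma C.1.** *Suppose that Assumption 4.2 holds and that $\sigma_{L-2},\sigma_{L-1}$ are rectifiers. Let $K$ be any compact set and let $r_0>0$. There is $A$, independent of $\eta$ and of the batch distribution, with the following property. Put $T=\lceil A/\eta\rceil$. From any point of $K$, with probability at least $p^T$, within $T$ steps the iterates leave $K$ or reach $\|\theta\|\le r_0$.*

*Proof.* All estimates below concern steps taken from points of $K$. Choose $R,H\ge1$ that bound $\|\theta\|$ and $\|x_{L-2}\|$ on $K$. Put $\Lambda=\sqrt2cH$ and $q=d_{L-1}$. For $j\in[q]$, let $a_j$ be column $j$ of $W_{L-1}$, let $v_j$ be row $j$ of $W_{L-2}$, and let $\rho_j=\|a_j\|+\|v_j\|$.

*Step 1: arbitrary batches.* Drop the index $j$, and write $h=x_{L-2}$ and $\sigma=\sigma_{L-1}$. With averages taken over the batch,

$$\hat a=\beta a-\eta\operatorname{avg}\big[\sigma(\langle v,h\rangle)\,u_L\big],\qquad \hat v=\beta v-\eta\operatorname{avg}\big[\sigma'(\langle v,h\rangle)\,\langle a,u_L\rangle\,h\big].\tag{5}$$

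Let $[v]_+$ denote the entrywise positive part. A rectifier vanishes on $(-\infty,0]$, and $h\ge0$ entrywise. Hence $0\le\sigma(\langle v,h\rangle)\le cH\|[v]_+\|$, and

$$\|\hat a\|\le\beta\|a\|+\eta\Lambda\|[v]_+\|,\qquad\|\hat v\|\le\beta\|v\|+\eta\Lambda\|a\|.\tag{6}$$

In particular, $\hat\rho_j\le e^{\eta\Lambda}\rho_j$ for every batch.

*Step 2: shrinking one unit.* Call a batch *adverse to $j$* if all its labels equal $y$, the first index minimizing the coordinates of the current vector $a_j$. For every example in such a batch,

$$\langle a,u_L\rangle=\sum_ks_k(f)\,a_k-a_y\ge0 .$$

Since $\sigma'\ge0$ and $h\ge0$, (5) gives $\hat v\le\beta v$ entrywise. Thus $\|[\hat v]_+\|\le\beta\|[v]_+\|$.

Let $\lambda=\max\{1,2\Lambda/\gamma\}$ and

$$\Phi=\|v\|+\lambda\|a\|+\lambda^2\|[v]_+\| .$$

By (6), an adverse batch gives

$$\hat\Phi\le\beta\Phi+\frac{\eta\Lambda}\lambda\big(\lambda\|a\|+\lambda^2\|[v]_+\|\big)\le(1-\eta\gamma/2)\,\Phi .$$

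On $K$ we have $\rho_j\le\Phi\le4\lambda^2R$. Therefore $k$ consecutive batches adverse to $j$ leave $\rho_j\le4\lambda^2Re^{-\eta\gamma k/2}$.

*Step 3: shrinking all units.* Each product in (2) contains $W_{L-1}$ or $W_{L-2}$. So there is $Q>0$ with $\|G^{\mathcal B}\|\le Q\max_j\rho_j$ on $K$. Put $\epsilon=\gamma r_0/(2Q)$. Choose $t_0>0$ with $Re^{-\gamma t_0}\le r_0/2$. Then choose $t_1,\dots,t_q>0$ successively so that

$$4\lambda^2R\,\exp\Big(-\frac{\gamma t_j}2+\Lambda\sum_{i=0}^{j-1}\big(t_i+1/\gamma\big)\Big)\le\epsilon .$$

Consider stages run in the order $j=q,q-1,\dots,0$. Stage $j$ lasts $\lceil t_j/\eta\rceil\le(t_j+1/\gamma)/\eta$ steps. For $j\ge1$, require all its batches to be adverse to $j$. Stage $0$ is unrestricted.

Suppose these requirements are met and the iterates stay in $K$. By Steps 1 and 2, every $\rho_j$ is at most $\epsilon$ throughout stage $0$. During that stage $\|\hat\theta\|\le\beta\|\theta\|+\eta Q\epsilon$, so at its end

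$$\|\theta\|\le Re^{-\gamma t_0}+Q\epsilon/\gamma\le r_0 .$$

With $A=\sum_{j=0}^q(t_j+1/\gamma)$, the stages take at most $T$ steps in total. At each step the required class is determined by the past, so the requirement is met with conditional probability at least $p$. $\square$

*Proof of Theorem 4.3.* Take $r_0=w_*$. Lemma C.1 and the Markov property give, for every compact $K$,

$$\mathbb P\big(\theta_t\in K\setminus C_*\text{ for all }t\le kT\big)\le(1-p^T)^k .\tag{7}$$

Apply this to the balls of integer radius. Almost surely, a bounded orbit enters $C_*$, and it then converges to $0$ by Lemma 2.2.

In each case of Theorem 4.1, the set $K$ constructed there is invariant and contains $0$. Lemma A.1 therefore applies with $\pi=p^T$. $\square$

## Appendix D. Proof of Theorem 4.4

Let $F_i$ be the update for a batch consisting of $m$ copies of example $i$. Each $F_i$ is continuous and is drawn with probability at least $N^{-m}$. Let $K_0$ be the invariant box from Appendix B, which depends on neither $\eta$ nor $\theta_0$.

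Put $J_1(\theta)=\ell(f(x^1,\theta),y^1)+\frac\gamma2\|\theta\|^2$, and let $\Lambda_1$ be a Lipschitz constant of $\nabla J_1$ on $K_0$. Set

$$\Lambda^2=2d_{L-2},\qquad \eta_1=\min\Big\{\frac1\gamma,\ \frac1{\Lambda_1},\ \frac{\gamma^3}{4\Lambda^4}\Big\}.$$

For sign vectors $\chi_l\in\{0,\pm1\}^{d_l}$, $1\le l<L$, let $V_\chi$ be the set of weights of the form

$$W_0=\chi_1w^\top,\qquad W_l=k_l\,\chi_{l+1}\chi_l^\top\ \ (1\le l\le L-2),\qquad W_{L-1}=a\chi_{L-1}^\top ,$$

with vectors $w,a$ and scalars $k_l$. Since tanh is odd and its derivative is even, on $V_\chi$ the vectors $z_l,x_l,u_l$ are multiples of $\chi_l$ for every example and every $1\le l<L$. By (1), each $F_i$ preserves $V_\chi$.

*Step 1: every critical point of $J_1$ lies in some $V_\chi$.* At a critical point, $\gamma W_l=-u_{l+1}x_l^\top$ for all $l$. Hence, for $1\le l<L$,

$$\gamma z_l=-\|x_{l-1}\|^2u_l,\qquad \gamma u_l=-\|u_{l+1}\|^2\tanh'(z_l)\odot\tanh(z_l).$$

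All coordinates $z$ of $z_l$ therefore solve one equation $z=\lambda_l\tanh'(z)\tanh(z)$, with $\lambda_l\ge0$. The function $\tanh'(z)\tanh(z)/z$ is even, and it is strictly decreasing for $z>0$. So the nonzero coordinates of $z_l$ have the same absolute value. With $\chi_l=\operatorname{sign}(z_l)$, both $x_l$ and $u_l$ are multiples of $\chi_l$. The formula for $W_l$ then gives $\theta\in V_\chi$.

*Step 2: from $V_\chi\cap K_0$, some sequence of updates converges to $0$.* On $V_\chi$ we have $f(x,\theta)=\psi(\langle w,x\rangle)\,a$, where $\psi$ is a composition of tanh and scalar multiplications. Either $\psi\equiv0$, or $\operatorname{sign}\psi(t)=\pm\operatorname{sign}t$ with one fixed sign.

Let a bar denote the mean of the coordinates of a vector. Some example satisfies $f_{y^i}(x^i,\theta)\le\bar f(x^i,\theta)$, because otherwise $\pm w$ and $a-\bar a\mathbf 1$ would split $S$. For this example, monotonicity of $\nabla_f\ell$ gives

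$$\langle W_{L-1},G_{L-1}\rangle=\langle u_L,f\rangle\ge\langle s(0)-e_{y^i},f\rangle=\bar f-f_{y^i}\ge0 .$$

Put $\alpha_1=\|W_{L-1}\|$ and $\alpha_2=\|W_{L-2}\|$. Since $\|x_{L-2}\|^2\le d_{L-2}$, we have $\|G_{L-1}\|\le\Lambda\alpha_2$ and $\|G_{L-2}\|\le\Lambda\alpha_1$. The update $F_i$ thus satisfies

$$\hat\alpha_1^2\le\beta\alpha_1^2+\eta^2\Lambda^2\alpha_2^2,\qquad \hat\alpha_2^2\le(\beta\alpha_2+\eta\Lambda\alpha_1)^2\le\beta\alpha_2^2+\frac{\eta\Lambda^2}\gamma\alpha_1^2 .$$

The last step is convexity, with weights $\beta$ and $\eta\gamma$. As $\eta\le\gamma^3/(4\Lambda^4)$, the quantity $\alpha_2^2+2\Lambda^2\alpha_1^2/\gamma^2$ is multiplied by at most $1-\eta\gamma/2$.

Choosing such an example at every step sends $\alpha_1$ and $\alpha_2$ to zero. By (2), the gradients then tend to zero, and weight decay gives $\theta_t\to0$.

*Step 3: conclusion.* Let $\mathcal R_T$ be the set of points that some composition of at most $T$ maps $F_i$ sends into the interior of $C_*$. These sets are open and increasing. By Steps 1 and 2, their union $\mathcal R$ contains every critical point of $J_1$ in $K_0$.

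The map $F_1$ is a gradient step on $J_1$ that preserves the convex set $K_0$. By the descent lemma, each of its orbits in $K_0$ accumulates at a critical point, and so enters $\mathcal R$. Hence $K_0\subset\mathcal R$. Compactness gives $K_0\subset\mathcal R_T$ for some $T$.

All orbits in the set $K$ of Theorem 4.1(b) enter $K_0$ within a bounded time. Lemma A.1 therefore applies with $\pi=N^{-mT}$. $\square$

## Appendix E. Proof of Theorem 4.5

*Step 1: boundedness and small values of $\omega$.* Append a coordinate $1$ to each layer input, and regard $(W_l,b_l)$ as one matrix. Its inner product with its gradient is still $E_{l+1}$. For ReLU,

$$E_l=E_{l+1}-\langle u_{l+1},b_l\rangle .$$

The proof of Theorem 4.1(c) therefore applies, with $\kappa\sqrt{d_l}$ replaced by $1$ and with $\Gamma_l$ any bound for the layer's gradient on the box. This gives a compact set $K\ni\theta_0$ that is invariant for all small $\eta$.

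Let $G_\omega$ be the gradient with respect to $\omega$. The appended coordinate is nonnegative, and $\|G_\omega\|\le Q\max_j\rho_j$ on $K$ for some $Q$. So the proof of Lemma C.1 applies to $\omega$. For each $r_0>0$ there is $T$ such that, from any point of $K$, the iterates reach $\|\omega\|\le r_0$ within $T$ steps with probability at least $p^T$.

*Step 2: a negative drift near $\omega=0$.* The set $\{\omega=0\}$ is invariant. Let $\theta\in K$ with $0<\|\omega\|\le1$. The implied constants below do not depend on $\eta$.

For $1\le l<L$ we have $z_l,x_l=O(\|\omega\|)$. Also $u_{L-1}=O(\|\omega\|)$, and $u_l=O(\|\omega\|^2)$ for $l\le L-2$. Hence $G_\omega=O(\|\omega\|)$ and

$$\langle\omega,G_\omega\rangle=\langle u_L,W_{L-1}x_{L-1}\rangle+\sum_{l=1}^{L-1}E_l=2\langle u_L,W_{L-1}x_{L-1}\rangle+O(\|\omega\|^3).$$

Moreover, using $L\ge3$,

$$x_{L-1}=[b_{L-2}]_++O(\|\omega\|^2),\qquad u_L=s(b)-e_y+O(\|\omega\|^2).$$

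The classes are balanced, so the average of $e_y$ over $S$ is $s(0)$. The Jacobian of $s$ is symmetric with eigenvalues in $[0,1/2]$. It follows that

$$|\langle\omega,\nabla_\omega L_S\rangle|\le\tfrac12\|b\|\|\omega\|^2+O(\|\omega\|^3),\qquad \langle b,\nabla_bL_S\rangle\ge-O(\|\omega\|^2).$$

Expanding the squares and using $\log x\le x-1$ gives

$$\mathbb E\log\|\hat\omega\|^2-\log\|\omega\|^2\le-\eta\gamma+\eta\|b\|+O(\eta\|\omega\|+\eta^2),$$

$$\mathbb E\|\hat b\|^2-\|b\|^2\le-\eta\gamma\|b\|^2+O(\eta\|\omega\|^2+\eta^2).$$

Let $V=\log\|\omega\|^2+\|b\|^2/\gamma^2$. Since $\|b\|-\|b\|^2/\gamma\le\gamma/4$, there is $r_1\in(0,1]$ such that, for all small $\eta$,

$$\mathbb E\hat V-V\le-\eta\gamma/2\qquad\text{whenever }0<\|\omega\|\le r_1 .$$

The increments of $V$ are bounded in this region, because $\hat\omega=\omega+O(\eta\|\omega\|)$.

*Step 3: $\omega_t\to0$ almost surely.* Let $Z_t$ be the martingale part of $V(\theta_t)$, stopped when $\|\omega_t\|$ first exceeds $r_1$. By Azuma's inequality and a union bound, there is $u>0$, independent of the starting point, such that with probability at least $1/2$,

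$$Z_t\le u+\eta\gamma t/4\quad\text{for all }t .$$

Choose $r_0$ with $\log r_0^2+\max_K\|b\|^2/\gamma^2+u<\log r_1^2$. If $0<\|\omega_0\|\le r_0$, then on this event the process is never stopped and $V(\theta_t)\to-\infty$.

Together with Step 1, this gives $\mathbb P(\omega_t\to0)\ge p^T/2$ from every point of $K$. By the Markov property and Lévy's zero–one law, the probability is one.

*Step 4: the output bias.* We have $\hat b=\varphi_{\mathcal B}(b)+O(\eta\|\omega\|^2)$, where

$$\varphi_{\mathcal B}(b)=\beta b-\eta s(b)+\eta\operatorname{avg}_{\mathcal B}[e_y].$$

For small $\eta$, these finitely many maps are $\beta$-contractions. Extend the batch sequence to negative times. The backward compositions

$$b_t^*=\lim_{k\to\infty}\varphi_{\mathcal B_{t-1}}\circ\dots\circ\varphi_{\mathcal B_{t-k}}(0)$$

converge geometrically, as in Diaconis & Freedman (1999). They form a bounded stationary solution of $b^*_{t+1}=\varphi_{\mathcal B_t}(b_t^*)$. This process is ergodic, being a factor of an i.i.d. sequence. Let $\nu$ be its marginal law.

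Contraction and Step 3 give $\|b_t-b_t^*\|\to0$ almost surely. Together with Birkhoff's theorem, this proves claim 1 and the convergence of $\mu_n(L_S)$. Since $G_\omega=O(\|\omega\|)$, the two averages in claim 3 converge to

$$\int\|s(b)-s(0)\|\,d\nu\qquad\text{and}\qquad\int\|s(b)-s(0)+\gamma b\|\,d\nu .$$

Both integrands are positive off the line $\mathbb R\mathbf 1$. For any $b$, its images under a batch of class 1 and a batch of class 2 differ by $\eta(e_1-e_2)$. So $\nu$ is not carried by that line, and it is not a point mass. The first fact proves claim 3. The second shows that $\theta_t$ does not converge. $\square$

## Appendix F. Proof of Theorem 5.1

Let $K$ be the set from Theorem 4.1(c), take $\eta\le\min\{1,\eta_0\}$, and write $J=L_S^\gamma$.

We use the results of Bolte & Pauwels (2021, Sections 2–5) on backpropagation for functions definable in an o-minimal structure, which include ReLU networks with cross-entropy. They give a locally bounded set-valued map $\mathcal D$, with closed graph and nonempty compact convex values, such that:

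- $\nabla L_S(\theta)+\gamma\theta\in\mathcal D(\theta)$ for all $\theta$.
- Along any absolutely continuous curve $\vartheta$, at almost every time, $\frac d{dt}J(\vartheta)=\langle g,\dot\vartheta\rangle$ for all $g\in\mathcal D(\vartheta)$.
- The set of critical values $\{J(\theta):0\in\mathcal D(\theta)\}$ is finite.

Choose $J(\theta_0)<\alpha<\alpha'<\log d$ such that $\alpha$ is not a critical value. Let $\xi_t=G^{\mathcal B_t}(\theta_t)-\nabla L_S(\theta_t)$. Divide time into blocks of $T_0=\lceil1/\eta\rceil$ steps. Call the block starting at $t$ *$\epsilon$-quiet* if

$$\max_{k\le T_0}\Big\|\eta\sum_{i<k}\xi_{t+i}\Big\|\le\epsilon .$$

*Step 1: quiet blocks preserve a low loss.* We claim that, for all sufficiently small $\epsilon$ and $\eta$, an $\epsilon$-quiet block in $K$ that starts with $J\le\alpha$ has $J\le\alpha'$ throughout and ends with $J\le\alpha$. The thresholds do not depend on $m$. The argument is the usual passage to a differential inclusion (Benaïm et al., 2005).

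Suppose there are counterexamples, with any batch sizes, for which $\epsilon,\eta\to0$. Interpolate each one linearly, placing its $k$-th iterate at time $k\eta$. These curves are uniformly Lipschitz, so a subsequence converges uniformly on $[0,1]$ to a curve $\vartheta$. Along a further subsequence, the piecewise constant drifts $\nabla L_S(\theta_k)+\gamma\theta_k$ converge weakly in $L^2$ to some $g$.

Quietness gives $\dot\vartheta=-g$. Mazur's lemma, the closed graph and the convex values give $g\in\mathcal D(\vartheta)$ almost everywhere. Hence $\frac d{dt}J(\vartheta)=-\|g\|^2$, and $J(\vartheta)\le\alpha$ on $[0,1]$. Equality at time $1$ would force $g=0$ almost everywhere and make $\alpha$ a critical value. So $J(\vartheta(1))<\alpha$. Since $\eta T_0\to1$, uniform convergence contradicts the choice of counterexamples.

Fix such an $\epsilon$, small enough that also $4\epsilon\le(1-e^{-\gamma})w_*$.

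*Step 2: the lower bound on $\tau$.* Let $\Gamma$ bound the single-example gradients on $K$, and let $P$ be the number of parameters. Reveal the examples one at a time. The noise sum of a block is then a martingale with at most $2m/\eta$ increments, each of norm at most $2\eta\Gamma/m$. By the maximal Azuma inequality in each coordinate, a block fails to be quiet with probability at most

$$2Pe^{-c'm/\eta},\qquad c'=\frac{\epsilon^2}{16P\Gamma^2}.$$

So the first $\lceil e^{c'm/(2\eta)}\rceil$ blocks are all quiet, except with probability at most $4Pe^{-c'm/(2\eta)}$. During these blocks, $L_S\le J\le\alpha'<\log d$ by Step 1. By Lemma 2.2, the iterates stay outside $C_*$, and in particular $\|\theta_t\|>w_*$.

*Step 3: the gradient.* On each of these blocks,

$$\theta_{t+T_0}=\beta^{T_0}\theta_t-\eta\sum_{k<T_0}\beta^{T_0-1-k}\big(\nabla L_S(\theta_{t+k})+\xi_{t+k}\big).$$

Summation by parts bounds the noise term by $2\epsilon$. Using $\beta^{T_0}\le e^{-\gamma}$, $\|\theta_t\|>w_*$ and the choice of $\epsilon$, we get

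$$\eta\sum_{k<T_0}\|\nabla L_S(\theta_{t+k})\|\ge\|\theta_{t+T_0}\|-e^{-\gamma}\|\theta_t\|-2\epsilon\ge\|\theta_{t+T_0}\|-\|\theta_t\|+2\epsilon .$$

There are $\lfloor n/T_0\rfloor\ge\eta n/2-1$ complete blocks before time $n$. Summing over them gives

$$\mu_n(\|\nabla L_S\|)\ge\epsilon-\frac{2\epsilon+\|\theta_0\|}{\eta n}.$$

For $C_1$ large enough, this is at least $\epsilon/2$ once $n\ge C_1/\eta$.

*Step 4: the upper bound on $\tau$.* Apply (7) with $p=N^{-m}$, $T=\lceil A/\eta\rceil$ and $k=\lceil(m/\eta)p^{-T}\rceil$. This gives $\mathbb P(\tau>kT)\le e^{-m/\eta}$. Since $A$ depends on neither $m$ nor $\eta$, we have $kT\le e^{C_1m/\eta}$ for $C_1$ large enough.

The theorem follows on choosing $0<c_1<\min\{1,\ c'/2,\ \epsilon/2,\ \log d-\alpha'\}$ and then $\eta_2$ sufficiently small. $\square$
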